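\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bW}{\mathbf W}
\newcommand{\bF}{\mathbf F_\lambda}
\newcommand{\tF}{\tilde{\mathbf F}_\lambda}
\newcommand{\bG}{\mathbf G_\lambda}
\newcommand{\bH}{\mathbf H}
\newcommand{\mE}{\mathbb E}
\newcommand{\mP}{\mathbb P}
\newcommand{\TW}{\mathbb{TW}_1}
\newcommand{\calA}{\mathcal A}
\newcommand{\calE}{\mathcal E}
\newcommand{\calG}{\mathcal G}
\newcommand{\calV}{\mathcal V}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

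\title{A Short Proof of the Tracy--Widom Law\\ for the Ridge-Regularized Largest Root}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Roy's largest root test for a general linear hypothesis breaks down when the dimension exceeds the residual degrees of freedom. Li (2025) repaired it with a ridge term and showed that the largest eigenvalue of the regularized $F$-matrix has a Tracy--Widom limit under the null hypothesis. That proof develops two families of local laws, deduces edge rigidity, and ends with a Green function comparison. We give a much shorter proof, which needs no a priori estimate for a non-Gaussian matrix. The observation behind it is that the indicator of the event $\{\ell_{\max}\le t\}$ becomes a smooth function of the data when it is multiplied by a cutoff on the resolvent entries at the real point $t$. The same cutoff bounds all derivatives deterministically, so a single interpolation to Gaussian data gives universality. The only edge results we quote concern Gaussian Wishart matrices. The proof covers the theorem in full and uses only nine moments of the errors.
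\end{abstract}

\section{Introduction}\label{sec:intro}

Many testing problems of multivariate analysis, MANOVA among them, take place in the linear model
\[
\bY=BX+\Sigma_p^{1/2}\bZ .
\]
Here $\bY$ holds $n_0$ observations of a $p$-variate response, the $m\times n_0$ design $X$ is deterministic of rank $m$, and $\Sigma_p$ is positive definite. The entries $z_{ij}$ of $\bZ$ are real and i.i.d., centered, with unit variance. The null hypothesis is $H_0:BC=0$, for a given $m\times n_1$ matrix $C$ of rank $n_1$. Let $P_1$ be the orthogonal projection onto the column space of $X^T(XX^T)^{-1}C$, and $P_2$ the one onto the kernel of $X$. They have ranks $n_1$ and $n_2=n_0-m$, and $P_1P_2=0$. With $\bW_k=n_k^{-1}\bY P_k\bY^T$, Roy's test rejects when the largest eigenvalue of $\bW_1\bW_2^{-1}$ is large.

When $p$, $n_1$ and $n_2$ are comparable, this eigenvalue has Tracy--Widom fluctuations. \citet{J08} proved this for Gaussian errors, and \citet{HPZ,HPY} removed Gaussianity. Since $\bW_2$ is singular for $p>n_2$, \citet{Li25} proposed to use the largest eigenvalue of
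\[
\bF=\bW_1(\bW_2+\lambda I_p)^{-1},\qquad \lambda>0,
\]
and obtained its Tracy--Widom limit. The result has since been carried over to tests of independence \citep{Li26}.

The proof in \citet[Sections S.5--S.7]{Li25} has the usual architecture. It starts from the edge analysis of \citet{Li24} and proves a local law and edge rigidity for the regularized residual matrix. The Gaussian case then follows by conditioning and \citet{LS}. For general errors $\bW_1$ and $\bW_2$ are dependent. This is handled by an anisotropic local law for a linearization and a Green function comparison, both adapted from the long arguments of \citet{KY} and \citet{HPY}. Recent proofs of edge universality for related models also begin with a local law for the non-Gaussian matrix, whether they go on to add a small Gaussian component \citep{HHB} or to verify loop equations \citep{MFM}.

Our proof differs in two ways. First, the residual matrix is needed only at a fixed distance from its spectrum. There, Gordon's inequality and Gaussian integration by parts do the work of the first local law. Second, one comparison inequality, Theorem~\ref{thm:comparison}, replaces the non-Gaussian local law, the rigidity of the largest root and the Green function comparison together. We need no stability analysis at an edge, no fluctuation averaging and no bootstrap over spectral scales.

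Several ingredients are borrowed. The conditioning and the linearization are those of \citet{Li25}, who follows \citet{HPZ,HPY}. The closest precedent for our comparison is \citet{KY}, who transfer resolvent bounds from Gaussian to general matrices by interpolation, using high moments and an induction on the spectral scale. Regularity cutoffs inside a test function appear in \citet{TV}, and smoothed maxima in \citet{LLM}. Collecting a third-order sum into one vector is familiar from the literature on isotropic laws. What we add is the use of a single cutoff, at a real spectral parameter, both to smooth the indicator and to supply every a priori bound.

Section~\ref{sec:theory} states the theorem and outlines the proof. Section~\ref{sec:basic} lists the quoted results and treats the deterministic equation. Sections~\ref{sec:G} and~\ref{sec:proof} contain the probabilistic argument, and Section~\ref{sec:discussion} comments on its scope.

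\section{Asymptotic theory under the null hypothesis}\label{sec:theory}

Fix $\lambda>0$ and write $\hat\gamma_k=p/n_k$. For $k=1,2$ choose an $n_0\times n_k$ matrix $U_k$ with $U_kU_k^T=n_k^{-1}P_k$, and set
\[
V_k=\bZ U_k,\qquad A=\lambda\Sigma_p^{-1},\qquad
\bG=V_2V_2^T+A,\qquad \tF=V_1^T\bG^{-1}V_1 .
\]
Under $H_0$ we have $\bW_k=\Sigma_p^{1/2}V_kV_k^T\Sigma_p^{1/2}$, so $\ell_{\max}(\bF)=\ell_{\max}(\tF)$. Here $\ell_{\max}$ and $\ell_{\min}$ denote the extreme eigenvalues.

\subsection{Preliminary results}

Let $a_1,\dots,a_p$ be the eigenvalues of $A$, and let $a=\lambda/\ell_{\max}(\Sigma_p)$ be the smallest. Put
\[
g(h)=\frac1{n_2}\sum_{j=1}^p\frac1{a_j-h},\qquad x(h)=h+\frac1{1+g(h)} .
\]
For $z$ in the upper half-plane $\mathbb C^+$, the generalized Mar\v cenko--Pastur (M-P) equation
\begin{equation}\label{eq:MP}
\phi=\frac1p\sum_{j=1}^p\frac1{a_j-z+(1+\hat\gamma_2\phi)^{-1}}
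\end{equation}
has exactly one solution $\phi(z)\in\mathbb C^+$. It is the Stieltjes transform of a probability measure $\calG$ \citep{SB}. Let $\rho$ be the left endpoint of the support of $\calG$, and define
\[
s(y)=\int\frac{d\calG(t)}{t-y},\qquad y<\rho .
\]
All of these objects depend on $p$. We work under the following conditions.
\begin{enumerate}[label=\textbf{C\arabic*},itemsep=2pt]
\item\label{C1} (High-dimensional regime) $p/n_k\to\gamma_k\in(0,\infty)$ for $k=0,1,2$.
\item\label{C2} (Moments) $\mE|z_{ij}|^9$ is bounded.
\item\label{C3} (Bounded spectrum) The eigenvalues of $\Sigma_p$ stay in a compact subset of $(0,\infty)$.
\item\label{C4} (Regular edge) There is $\epsilon>0$ such that, for every large $p$, either (a) $x'$ has a zero in $(-\infty,a-\epsilon]$, or (b) the multiplicity $r_0$ of $\ell_{\max}(\Sigma_p)$ exceeds $(1+\epsilon)n_2$.
\end{enumerate}

\subsection{Asymptotic Tracy--Widom distribution}

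\begin{theorem}\label{thm:main}
Assume $H_0$ and \ref{C1}--\ref{C4}. For large $p$, the equation
\begin{equation}\label{eq:beta}
\beta^2s'(\beta)=n_1/p
\end{equation}
has exactly one solution $\beta\in(0,\rho)$. With
\[
\Theta_1=\frac1\beta+\hat\gamma_1s(\beta),\qquad
\Theta_2=\Big[\frac{\hat\gamma_1^3}{2}s''(\beta)+\frac{\hat\gamma_1^2}{\beta^3}\Big]^{1/3},
\]
we have
\[
\frac{p^{2/3}}{\Theta_2}\big(\ell_{\max}(\bF)-\Theta_1\big)\Longrightarrow\TW ,
\]
where $\TW$ is the Tracy--Widom law of type one.
\end{theorem}

\begin{remark}
This contains the main theorem of \citet[Theorem 2.2]{Li25}, with the same centering and scaling. That paper assumes all moments, the convergence of the spectral distribution of $\Sigma_p$, and the convergence of $\ell_{\max}(\Sigma_p)$ to the limiting edge $\sigma_{\max}$. It states (a) with $\lambda/\sigma_{\max}$ in place of $a$. Since $a\to\lambda/\sigma_{\max}$ there, \ref{C4} follows after halving $\epsilon$.
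\end{remark}

The proof has four steps, and $\bZ$ is Gaussian in the first three.

\medskip
\noindent\textbf{Step 1.} The spectrum of $\bG$ stays away from $\beta$, and $p^{-1}\tr(\bG-y)^{-1}=s(y)+O_P(p^{-1})$ near $\beta$ (Section~\ref{sec:G}).

\smallskip
\noindent\textbf{Step 2.} Given $\bG$, the matrix $\tF$ is the companion of a Wishart matrix. This yields the theorem for Gaussian errors, and the trace of the resolvent at one point (Section~\ref{sec:step2}).

\smallskip
\noindent\textbf{Step 3.} From that trace we read off the inverse of the linearization, first at the same point and then at most real points near $\Theta_1$ (Section~\ref{sec:step3}).

\smallskip
\noindent\textbf{Step 4.} A comparison inequality, whose only input is this Gaussian estimate, removes Gaussianity (Section~\ref{sec:step4}).

\section{Basic tools and properties of the M-P equation}\label{sec:basic}

\subsection{Notation and quoted results}

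From now on $c$ and $C$ are positive constants independent of $p$, and $p$ is large. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $R_{ww'}=w^TRw'$ for vectors $w,w'$. Matrix error terms are in operator norm. The notation $\xi=O_*(\zeta)$ means that for each $\varepsilon>0$, with probability tending to one, $|\xi|\le p^\varepsilon\zeta$ holds simultaneously for all indices involved. Throughout,
\[
\eta=p^{-2/3},\qquad \psi=p^{-3/11}.
\]
For Gaussian $\bZ$, the matrices $V_1,V_2$ are independent and $V_k$ has i.i.d.\ $N(0,1/n_k)$ entries. Then $\|V_k\|\le C$ outside an event of probability $Ce^{-cp}$. We use Gaussian integration by parts, concentration and the Poincar\'e inequality, and three other classical facts.

\begin{enumerate}[label=(T\arabic*),itemsep=2pt]
\item\label{T1} (\citealp{Gordon}; in this form, \citealp[Theorem II.1(i)]{TOH}.) Let $\Gamma\in\mathbb R^{p\times n}$, $\xi\in\mathbb R^p$ and $\zeta\in\mathbb R^n$ have i.i.d.\ $N(0,1)$ entries. For continuous $\varphi$ and real $t$,
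\[
\mP\Big(\min_{|u|=1}\{|\Gamma^Tu|+\varphi(u)\}<t\Big)\le
2\,\mP\Big(\min_{|u|=1}\{|\zeta|+\xi^Tu+\varphi(u)\}\le t\Big).
\]
\item\label{T2} (\citealp[Lemma B.26]{BS}.) Let $\xi$ have i.i.d.\ standard Gaussian entries, or i.i.d.\ uniform signs. For a deterministic complex matrix $K$ and $q\ge2$, we have $\mE|\xi^TK\xi-\tr K|^q\le C_q\|K\|_F^q$. Hence $\xi^TK\xi=\tr K+O_*(\|K\|_F)$ for any polynomial number of such forms, provided each $K$ is independent of its $\xi$.
\item\label{T3} (\citealp[Proposition 3.1]{LP}.) Let $\xi$ be a real random variable with cumulants $\mathfrak c_r$, and let $\varphi$ have bounded derivatives up to order eight. Then
\[
\Big|\mE\,\xi\varphi(\xi)-\sum_{r=1}^8\frac{\mathfrak c_r}{(r-1)!}\mE\varphi^{(r-1)}(\xi)\Big|
\le C\,\mE|\xi|^9\sup|\varphi^{(8)}| .
\]
\end{enumerate}

Our only input on spectral edges is the following pair of scalar statements about Gaussian Wishart matrices. They are Corollary~2.7 and the averaged bound in Lemma~3.3 of \citet{LS}, for the population covariance $T^{-1}$. The second is due to \citet{BPZ}; see also \citet[Theorem 3.14 and Corollary 3.19]{KY}.

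\begin{theorem}[Gaussian Wishart matrices]\label{thm:Wishart}
Assume \ref{C1}, and let $V_1$ be $p\times n_1$ with i.i.d.\ $N(0,1/n_1)$ entries. Let $T$ be deterministic and symmetric, with spectrum in $[c,C]$. Let $\beta_T$ be the minimizer on $(0,\ell_{\min}(T))$ of
\[
f_T(y)=\frac1y+\frac1{n_1}\tr(T-y)^{-1},
\]
and suppose that $\beta_T\le\ell_{\min}(T)-c$. Then $Q=V_1^TT^{-1}V_1$ has the following properties.
\begin{enumerate}[label=(\roman*)]
\item $n_1^{2/3}\{f_T''(\beta_T)/2\}^{-1/3}\{\ell_{\max}(Q)-f_T(\beta_T)\}\Longrightarrow\TW$.
\item Let $\Im z=\eta$ and $|\Re z-f_T(\beta_T)|\le\eta$. The equation $f_T(\omega)=z$ has exactly one solution with $\Im\omega<0$, and $n_1^{-1}\tr(z-Q)^{-1}=\omega+O_*(p^{-1/3})$.
\end{enumerate}
\end{theorem}

These statements hold along every admissible sequence, hence uniformly in $T$ and $z$ for fixed $c,C$. They therefore apply to a random $T$ that is independent of $V_1$, if the hypotheses hold with probability tending to one.

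\subsection{Properties of the generalized M-P equation}

The next lemma is the only place where \ref{C4} is used. Its proof follows the method of \citet{SC}, which \citet{Li24} developed for equations of this type.

\begin{lemma}\label{lem:det}
Equation \eqref{eq:beta} has exactly one solution in $(0,\rho)$, and $c\le\beta\le C$. There are a constant $\kappa\in(0,1)$ and a number $h_1\in(-1,a-c]$ such that $x$ increases on $(-\infty,h_1]$,
\begin{equation}\label{eq:sg}
\beta+3\kappa\le x(h_1)<\rho,\qquad\text{and}\qquad
\hat\gamma_2\,s(x(h))=g(h)\quad\text{for }h\le h_1 .
\end{equation}
\end{lemma}

In particular $\Theta_1,\Theta_2\asymp1$. We write $h_\beta$ for the point of $(-\infty,h_1)$ with $x(h_\beta)=\beta$.

\begin{proof}
On $(-\infty,a)$, Cauchy--Schwarz gives $2(g')^2\le gg''$. Therefore
\[
x'=1-\frac{g'}{(1+g)^2}<1,\qquad -g''\le x''\le-\frac{g''}{(1+g)^3}<0 .
\]
Also $x(h)<h+1$, $x(a-)=a$ and $x'(a-)=1-n_2/r_0$. Let $h_*$ be the zero of $x'$ in case (a), and let $h_*=a$ in case (b). In both cases $x'>0$ on $(-\infty,h_*)$ and $x(h_*-)\ge a$, so $h_*\ge a-1$. Moreover,
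\begin{equation}\label{eq:delta}
x'(h_*-\delta)\ge c\delta,\qquad \frac{g'(h_*-\delta)}{x'(h_*-\delta)}\ge\frac c\delta
\qquad(0<\delta\le1).
\end{equation}
Indeed, in case (a) all $a_j-h$ are of order one on $[h_*-1,h_*]$, so $g'\asymp-x''\asymp1$ there. In case (b) we have $\epsilon/(1+\epsilon)\le x'\le1$ and $g'(a-\delta)\ge\delta^{-2}$.

Near any real point below $h_*$, the map $x$ is conformal and preserves the upper and lower half-planes. For $h\in\mathbb C^+$ near that point, $g(h)/\hat\gamma_2$ lies in $\mathbb C^+$ and solves \eqref{eq:MP} at $z=x(h)$. By uniqueness, $\hat\gamma_2\phi(x(h))=g(h)$. So $\phi$ continues analytically across $(-\infty,x(h_*-))$, with real values there. Stieltjes inversion gives $\rho\ge x(h_*-)$, and $\hat\gamma_2s(x(h))=g(h)$ for $h<h_*$.

The function $y^2s'(y)$ increases strictly on $(0,\rho)$, starting from zero. At $y=x(h_*-\delta)\ge a-\delta$ it is at least $c(a-\delta)^2/\delta$, by \eqref{eq:delta}. Fix a constant $\delta$ so small that this exceeds $n_1/p$. Then $\beta$ exists, is unique, and satisfies $\beta<x(h_*-\delta)\le a+1$. Take $h_1=h_*-\delta/2$. By \eqref{eq:delta}, $x(h_1)-\beta\ge c\delta^2/4$, which gives \eqref{eq:sg}. Also $h_1>x(h_1)-1>-1$. Finally $s'(\beta)\le(3\kappa)^{-2}$, so \eqref{eq:beta} gives $\beta\ge c$.
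\end{proof}

\section{Smallest eigenvalue and resolvent trace of $\bG$}\label{sec:G}

This section carries out Step~1, so $\bZ$ is Gaussian.

\begin{lemma}\label{lem:gap}
The event $\Omega=\{\ell_{\min}(\bG)\ge\beta+2\kappa,\ \|V_2\|\le C\}$ has probability at least $1-Ce^{-cp}$.
\end{lemma}

\begin{proof}
Let $A_1=A-h_1$, whose spectrum lies in $[c,C]$, and let $g_1=g(h_1)$. Apply \ref{T1} with $\Gamma=\sqrt{n_2}V_2$ and $\varphi(u)=\sqrt{n_2g_1}\,|A_1^{1/2}u|$. Since $\xi^Tu\ge-|A_1^{-1/2}\xi|\,|A_1^{1/2}u|$, the minimum on the right of \ref{T1} is at least
\[
|\zeta|-C\big(|A_1^{-1/2}\xi|-\sqrt{n_2g_1}\big)_+ .
\]
As $\mE|A_1^{-1/2}\xi|^2=n_2g_1$, Gaussian concentration shows that this exceeds $(1-\kappa/2)\sqrt{n_2}$ with probability $1-Ce^{-cp}$. With such probability, then, every unit vector $u$ satisfies
\[
1-\kappa\le\big(|V_2^Tu|+\sqrt{g_1}\,|A_1^{1/2}u|\big)^2\le(1+g_1)\,u^T(\bG-h_1)u .
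\]
Hence $\ell_{\min}(\bG)\ge x(h_1)-\kappa\ge\beta+2\kappa$.
\end{proof}

\begin{lemma}\label{lem:trace}
For any deterministic sequence $y\in[-1,\beta+\kappa]$,
\[
p^{-1}\tr(\bG-y)^{-1}=s(y)+O_P(p^{-1}).
\]
\end{lemma}

\begin{proof}
We use the Gaussian calculus of \citet{PS}. All bounds are uniform in $y$. Let $Q=(\bG-y-\ii/p)^{-1}$. Then $\|Q\|\le p$ always. On $\Omega$ we have $Q=(\bG-y)^{-1}+O(p^{-1})$ and $c\le\bG-y\le C$. By Lemma~\ref{lem:gap}, every moment of $\|Q\|$ is bounded, and $\bar Q=\Re\,\mE Q$ satisfies
\[
c\le\bar Q\le C,\qquad \mE Q=\bar Q+O(p^{-1}).
\]
The gradients of $\tr Q$ and $\tr(V_2V_2^TQ)$ with respect to $V_2$ have mean square $O(p)$. By the Poincar\'e inequality, both traces have bounded variance. Integration by parts gives
\[
\mE[V_2V_2^TQ]=\mE\big[\{1-n_2^{-1}\tr(V_2V_2^TQ)\}Q\big]-n_2^{-1}\mE[QV_2V_2^TQ]
=b\,\bar Q+O(p^{-1}),
\]
where $b=1-n_2^{-1}\mE\tr(V_2V_2^TQ)$. Put $\mu=n_2^{-1}\tr\bar Q>0$. Taking traces yields $b=(1+\mu)^{-1}+O(p^{-1})$. Set $h(y)=y-(1+\mu)^{-1}$. The expectation of $(\bG-y-\ii/p)Q=I$ now reads
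\[
(A-h(y))\bar Q=I+O(p^{-1}).
\]
It follows that $A-h(y)\ge c$ and $\bar Q=(A-h(y))^{-1}+O(p^{-1})$. Thus
\[
g(h(y))=\mu+O(p^{-1}),\qquad x(h(y))=y+O(p^{-1}).
\]
The function $h(y)$ is continuous, and $h(-1)<-1<h_1$. It never equals $h_1$, because $x(h_1)\ge y+2\kappa$. So $h(y)<h_1$, and \eqref{eq:sg} applies. Since $s'$ is bounded on $(-\infty,\beta+2\kappa]$, we obtain $\mu=\hat\gamma_2s(y)+O(p^{-1})$. The variance bound for $\tr Q$ finishes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

One complex spectral parameter is enough for the rest of the paper. We fix
\[
z=\Theta_1+\ii\eta .
\]

\subsection{Step 2: Tracy--Widom limit under Gaussianity}\label{sec:step2}

\begin{proposition}\label{prop:gauss}
If $\bZ$ is Gaussian, then Theorem~\ref{thm:main} holds, and
\begin{equation}\label{eq:onepoint}
n_1^{-1}\tr(z-\tF)^{-1}=\beta+O_*(p^{-1/3}),\qquad
\|(z-\tF)^{-1}\|_F=O_*(p^{2/3}).
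\end{equation}
\end{proposition}

\begin{proof}
Let $f(y)=1/y+\hat\gamma_1s(y)$. Then $f(\beta)=\Theta_1$, $f'(\beta)=0$ and $\hat\gamma_1^2f''(\beta)/2=\Theta_2^3$. Write $\hat f=f_T$ and $\hat\beta=\beta_T$ for $T=\bG$. On $\Omega$, both $f$ and $\hat f$ are analytic and bounded on a complex disc of fixed radius about $\beta$. Lemma~\ref{lem:trace} gives $\hat f-f=O_P(p^{-1})$ at deterministic real points near $\beta$. A first difference with step $p^{-1/2}$ and a second difference with step $p^{-1/3}$ then give
\begin{equation}\label{eq:jet}
\hat f(\beta)=\Theta_1+O_P(p^{-1}),\quad
\hat f'(\beta)=O_P(p^{-1/2}),\quad
\hat f''(\beta)=f''(\beta)+O_P(p^{-1/3}).
\end{equation}
On $\Omega$ we also have $\hat f''(y)\ge2y^{-3}\ge c$ for $0<y<\ell_{\min}(\bG)$. Hence
\[
\hat\beta=\beta+O_P(p^{-1/2}),\qquad \hat f(\hat\beta)=\Theta_1+O_P(p^{-1}),\qquad
\hat f''(\hat\beta)=f''(\beta)+o_P(1).
\]
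By Lemma~\ref{lem:gap}, $T=\bG$ and $z$ satisfy the hypotheses of Theorem~\ref{thm:Wishart} with probability tending to one. Part (i) and Slutsky's lemma give the Tracy--Widom limit.

It remains to locate the root $\omega$ in part (ii). By \eqref{eq:jet}, uniformly for $|w|\le C\eta^{1/2}$,
\[
\hat f(\beta+w)-z=\tfrac12f''(\beta)w^2-\ii\eta+o_P(\eta).
\]
The quadratic vanishes at $w_0=-e^{\ii\pi/4}\{2\eta/f''(\beta)\}^{1/2}$. Its modulus is at least $3\eta/4$ on the circle $|w-w_0|=|w_0|/2$, which lies in the lower half-plane. By Rouch\'e's theorem, $|\omega-\beta|\le Cp^{-1/3}$ with probability tending to one. This proves the first bound in \eqref{eq:onepoint}. The second follows from the identity $\|(z-\tF)^{-1}\|_F^2=\eta^{-1}|\Im\tr(z-\tF)^{-1}|$.
\end{proof}

\subsection{Step 3: The linearization matrix under Gaussianity}\label{sec:step3}

Define
\[
\bH(t)=\begin{pmatrix}tI_{n_1}&V_1^T&0\\V_1&A&V_2\\0&V_2^T&-I_{n_2}\end{pmatrix},\qquad
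\Pi=\begin{pmatrix}\beta I_{n_1}&0&0\\0&(A-h_\beta)^{-1}&0\\0&0&(h_\beta-\beta)I_{n_2}\end{pmatrix}.
\]
The matrix $\Pi$ is real and deterministic. By Lemma~\ref{lem:det} and the relation $\beta-h_\beta=\{1+g(h_\beta)\}^{-1}$, both $\Pi$ and $\Pi^{-1}$ are bounded.

For any $\bZ$, block inversion shows that $\bH(t)$ is singular exactly when $t$ is an eigenvalue of $\tF$. Otherwise
\begin{equation}\label{eq:block}
R(t):=\bH(t)^{-1}=R_\infty+M(t-\tF)^{-1}M^T,
\end{equation}
where
\[
R_\infty=\begin{pmatrix}0&0&0\\0&\bG^{-1}&\bG^{-1}V_2\\0&V_2^T\bG^{-1}&V_2^T\bG^{-1}V_2-I\end{pmatrix},\qquad
M=\begin{pmatrix}I\\-\bG^{-1}V_1\\-V_2^T\bG^{-1}V_1\end{pmatrix}.
\]
These two matrices are real. Since $\bG\ge A\ge c$, they are bounded when $\|V_1\|,\|V_2\|\le C$.

In the next two lemmas $\bZ$ is Gaussian, and $\calV$ is any deterministic family of at most $Cp$ real vectors of norm at most $C$.

\begin{lemma}\label{lem:complex}
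We have $R(z)_{ww'}=\Pi_{ww'}+O_*(p^{-1/3})$ for $w,w'\in\calV$.
\end{lemma}

\begin{proof}
By rotation invariance we may take $A$ diagonal. Write $\bH=\bH(z)$ and $R=R(z)$. For a set $S$ of one or two indices, let $R^{(S)}$ be the inverse of $\bH$ with the rows and columns in $S$ deleted, padded with zeros. The minor has the same block form as $\bH$. So, when $\|V_1\|,\|V_2\|\le C$, formula \eqref{eq:block} bounds $\|R\|$ and $\|R^{(S)}\|$ by $C/\eta$. The difference $R-R^{(S)}$ has rank at most two, so its trace norm is at most $Cp^{2/3}$. With \eqref{eq:onepoint} and \eqref{eq:block}, this gives $\|R\|_F+\|R^{(S)}\|_F=O_*(p^{2/3})$.

Schur's formula reads $(R_{SS})^{-1}=\bH_{SS}-\bH_{S\cdot}R^{(S)}\bH_{\cdot S}$. The entries $\bH_{kl}$ with $k\in S$ and $l\notin S$ are independent centered Gaussians of variance $O(p^{-1})$, and they are independent of $R^{(S)}$. Apply \ref{T2}, and use the trace norm bound to replace $R^{(S)}$ by $R$ in the conditional mean. The off-diagonal entries of $\bH_{SS}$ are $O_*(p^{-1/2})$, so
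\begin{equation}\label{eq:schur}
(R_{SS})^{-1}=\diag(d_k)_{k\in S}+O_*(p^{-1/3}),\qquad
d_k=\bH_{kk}-\sum_l\Var(\bH_{kl})R_{ll}.
\end{equation}
Let $T_1,T_2,T_3$ be the traces of the diagonal blocks of $R$. In the three blocks, $d_k$ takes the values
\[
d:=z-\frac{T_2}{n_1},\qquad a_j-\frac{T_1}{n_1}-\frac{T_3}{n_2},\qquad -1-\frac{T_2}{n_2}.
\]
Since $T_1$ is already known, we can evaluate these in turn. Write $\approx$ for equality up to $O_*(p^{-1/3})$, so that $T_1/n_1\approx\beta$.

In the first block, $1/R_{kk}\approx d$. Multiply by $R_{kk}$ and average over the block. The average of $|R_{kk}|$ is at most $n_1^{-1/2}\|R\|_F=O_*(p^{1/6})$, so $d=1/\beta+O_*(p^{-1/6})$. We may therefore invert to get $R_{kk}\approx1/d$, and averaging again gives $d\approx1/\beta$. Thus $T_2/n_1\approx\Theta_1-1/\beta=\hat\gamma_1s(\beta)$, that is, $T_2/n_2\approx g(h_\beta)$. In the third block we now have $d_k\approx-1-g(h_\beta)=1/(h_\beta-\beta)$, whence $T_3/n_2\approx h_\beta-\beta$. In the second block this gives $d_k\approx a_j-h_\beta$. So $d_k\approx1/\Pi_{kk}$ for every $k$. Inverting \eqref{eq:schur} shows that all entries of $\Delta=R-\Pi$ are $O_*(p^{-1/3})$.

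Finally, let $\xi$ be an independent vector of uniform signs. Conjugation by $\diag(\xi)$ preserves the law of $\Delta$. It turns $\Delta_{ww'}$ into $\xi^TK\xi$, where $K_{kl}=w_k\Delta_{kl}w'_l$. Both $|\tr K|$ and $\|K\|_F$ are at most $|w||w'|\max_{k,l}|\Delta_{kl}|$, so \ref{T2} completes the proof.
\end{proof}

We now move to the real axis. Put $t_\tau=\Theta_1+\tau\Theta_2\eta$. Call a symmetric matrix $H$ \emph{good} if it is invertible and
\begin{equation}\label{eq:good}
|(H^{-1}-\Pi)_{ww'}|\le\psi\qquad\text{for all }w,w'\in\calV .
\end{equation}

\begin{lemma}\label{lem:real}
For each fixed $L>0$, $\displaystyle\int_{-L}^L\mP\big(\bH(t_\tau)\text{ is not good}\big)\,d\tau\to0$.
\end{lemma}

\begin{proof}
Let $\ell_j$ be the eigenvalues of $\tF$. By the second bound in \eqref{eq:onepoint}, only $O_*(1)$ of them lie within $(L\Theta_2+1)\eta$ of $\Theta_1$. So all $\tau\in[-L,L]$ outside a random set of Lebesgue measure $O_*(p^{-1/20})$ satisfy $\min_j|t_\tau-\ell_j|\ge p^{-1/20}\eta$. For such $t=t_\tau$,
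\[
\Big|\frac1{t-\ell_j}-\frac1{z-\ell_j}\Big|
\le\frac{Cp^{1/20}\eta}{|z-\ell_j|^2}=-Cp^{1/20}\,\Im\frac1{z-\ell_j}.
\]
Insert the spectral decomposition of $\tF$ in \eqref{eq:block} and use Cauchy--Schwarz. This gives
\[
|(R(t)-R(z))_{ww'}|\le Cp^{1/20}\big|\Im R(z)_{ww}\;\Im R(z)_{w'w'}\big|^{1/2}=O_*(p^{1/20-1/3}),
\]
by Lemma~\ref{lem:complex} and because $\Pi$ is real. Since $1/3-1/20>3/11$, with probability tending to one $\bH(t)$ is good for all these $t$. The claim follows from Fubini's theorem.
\end{proof}

\subsection{Step 4: A comparison theorem at a real spectral parameter}\label{sec:step4}

The comparison does not use the structure of the $F$-matrix, so we state it in general. Let $N,n_0\le Cp$, and consider the real symmetric $N\times N$ matrix
\begin{equation}\label{eq:pencil}
H(\bZ)=H^\circ+p^{-1/2}\sum_{i=1}^p\sum_{j=1}^{n_0}z_{ij}\,(u_iv_j^T+v_ju_i^T).
\end{equation}
Here $H^\circ$, $u_i$ and $v_j$ are deterministic, and the matrices $(u_1,\dots,u_p)$ and $(v_1,\dots,v_{n_0})$ have norm at most $C$. Let $\Pi$ be any deterministic real symmetric matrix with $\|\Pi\|\le C$. Let $\calV$ consist of the standard basis of $\mathbb R^N$, all $u_i$ and $v_j$, and the two vectors
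\[
\bar u=p^{-1/2}\sum_i\Pi_{u_iu_i}u_i,\qquad \bar v=p^{-1/2}\sum_j\Pi_{v_jv_j}v_j .
\]
These are $O(p)$ vectors of bounded norm. Goodness is defined by \eqref{eq:good}.

\begin{theorem}[Comparison]\label{thm:comparison}
Let $\bZ$ have i.i.d.\ centered entries of unit variance satisfying \ref{C2}, and let $\bZ^0$ have i.i.d.\ $N(0,1)$ entries. If $\calA\subset\mathbb R^{p\times n_0}$ is a Borel set whose boundary lies in $\{\det H=0\}$, then
\[
|\mP(\bZ\in\calA)-\mP(\bZ^0\in\calA)|\le\mP\big(H(\bZ^0)\text{ is not good}\big)+Cp^{-1/23}.
\]
The constant does not depend on $H^\circ$ or $\calA$.
\end{theorem}

\begin{proof}
\emph{The test function.} Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,2]$ and to $0$ on $[3,\infty)$. Where $H$ is invertible, put $R=H^{-1}$ and
\[
y_{ww'}=\frac{(R-\Pi)_{ww'}}{\psi},\qquad
\Lambda=\frac1{|\calV|^2}\sum_{w,w'\in\calV}\cosh y_{ww'},\qquad
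\Phi=\mathbf 1_{\calA}\,\chi(\Lambda).
\]
Where $H$ is singular, put $\Phi=0$. If $\Lambda\le3$, then every $|y_{ww'}|$ is at most $C\log p$. Since $\calV$ contains a basis, this bounds $\|R\|$. Hence $\Phi$ vanishes on a neighborhood of $\{\det H=0\}$. Off that set $\mathbf 1_\calA$ is locally constant. Therefore $\Phi$ is smooth on all of $\mathbb R^{p\times n_0}$. Also, because $\cosh1<2$,
\begin{equation}\label{eq:sandwich}
\mathbf 1_\calA-\mathbf 1\{H\text{ is not good}\}\le\Phi\le\mathbf 1_\calA .
\end{equation}

In the rest of the proof, $\lesssim$ hides constants and powers of $\log p$, and $\partial_{ij}=\partial/\partial z_{ij}$. We shall prove the deterministic bounds
\begin{equation}\label{eq:derivs}
|\partial_{ij}^r\Phi|\lesssim p^{-5r/22}\quad(1\le r\le9),\qquad
\Big|\sum_{i,j}\partial_{ij}^r\Phi\Big|\lesssim p^{-1/22}\quad(3\le r\le8).
\end{equation}
It suffices to work at a point of $\calA$ with $\Lambda\le3$, since elsewhere all derivatives vanish. At such a point $|(R-\Pi)_{ww'}|\lesssim\psi$ and $|R_{ww'}|\lesssim1$ for $w,w'\in\calV$. Using $\sum_i\Pi_{wu_i}^2\le C$, and $\sqrt p\le p\psi$ when $k=1$, we get
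\begin{equation}\label{eq:rows}
\sum_i|R_{wu_i}|^k+\sum_j|R_{wv_j}|^k\lesssim1+p\psi^k
\qquad(w\in\calV,\ k=0,1,\dots,8).
\end{equation}
For $k\le3$ the term $1$ can be dropped, as $p\psi^3\ge1$.

\smallskip
\emph{The form of the derivatives.} By the chain rule, $\partial_{ij}^r\Phi$ is a linear combination of products
\[
\prod_{q=1}^m\partial_{ij}^{r_q}y_{w_qw_q'},\qquad r_q\ge1,\quad r_1+\dots+r_m=r .
\]
The coefficients do not depend on $(i,j)$. Their absolute values sum to $O(1)$, because every derivative of $\cosh$ is bounded by $\cosh$ and $\Lambda\le3$. So it is enough to prove \eqref{eq:derivs} for one such product, with the $w_q,w_q'$ fixed. Since
\[
\partial_{ij}R=-p^{-1/2}R(u_iv_j^T+v_ju_i^T)R,
\]
the product is $\pm p^{-r/2}\psi^{-m}$ times a sum of $O(1)$ monomials. Each monomial consists of
\begin{itemize}[itemsep=0pt]
\item $k$ \emph{outer} factors $R_{wu_i}$ and $l$ outer factors $R_{wv_j}$, where $k+l=2m$ and each $w$ is one of the fixed vectors;
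\item $r-m$ \emph{inner} factors, each equal to $R_{u_iu_i}$, $R_{v_jv_j}$ or $R_{u_iv_j}$.
\end{itemize}
Every differentiation inserts $u_i$ once and $v_j$ once, so $k,l\le r$.

The first bound in \eqref{eq:derivs} is now immediate, since $m\le r$ and $p^{-1/2}\psi^{-1}=p^{-5/22}$. For the second, bound the inner factors by $\lesssim1$, and apply H\"older's inequality and \eqref{eq:rows} to the outer ones. After summation over $i$ and $j$, a monomial contributes
\begin{equation}\label{eq:count}
\lesssim p^{-r/2}\psi^{-m}(1+p\psi^k)(1+p\psi^l).
\end{equation}

\smallskip
\emph{Orders $r\ge4$.} We have $|k-m|=|l-m|=|k-l|/2\le r/2$. Expanding \eqref{eq:count} gives at most
\[
(p^{-1/2}\psi^{-1})^r+2p\,(p\psi)^{-r/2}+p^{2-r/2}\psi^m\lesssim\psi .
\]

\smallskip
\emph{Order $r=3$.} Now $k,l\le3$, so \eqref{eq:count} is $\lesssim p^{1/2}\psi^m$. For $m\ge2$ this is at most $p^{1/2}\psi^2=p^{-1/22}$. If $m=1$, there are two outer and two inner factors, and two cases arise.

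Suppose that one inner factor is $R_{u_iv_j}$. Bound the product of the outer factors by the sum of their squares. Each square depends on only one of $i,j$, so we can first sum $|R_{u_iv_j}|$ over the other index. By \eqref{eq:rows}, the contribution is
\[
\lesssim p^{-3/2}\psi^{-1}\cdot p\psi\cdot p\psi^2=p^{-1/22}.
\]
Otherwise, since each of $u_i,v_j$ is inserted three times, the monomial is $R_{wu_i}R_{u_iu_i}R_{v_jv_j}R_{w'v_j}$. Its sum over $i,j$ factorizes. The first factor is
\[
\sum_iR_{wu_i}R_{u_iu_i}=\sqrt p\,R_{w\bar u}+\sum_iR_{wu_i}(R-\Pi)_{u_iu_i},
\]
which has modulus $\lesssim\sqrt p+p\psi^2\lesssim\sqrt p$. The second is bounded in the same way, using $\bar v$. The contribution is $\lesssim p^{-3/2}\psi^{-1}p=p^{-5/22}$. This proves \eqref{eq:derivs}.

\smallskip
\emph{Interpolation.} Take $\bZ$ and $\bZ^0$ independent, and let $\bZ^\theta=\sqrt\theta\,\bZ+\sqrt{1-\theta}\,\bZ^0$, as in \citet{LP}. For $0<\theta<1$,
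\[
\frac d{d\theta}\mE\Phi(\bZ^\theta)=\frac12\sum_{i,j}
\mE\Big[\Big(\frac{z_{ij}}{\sqrt\theta}-\frac{z^0_{ij}}{\sqrt{1-\theta}}\Big)(\partial_{ij}\Phi)(\bZ^\theta)\Big].
\]
Apply \ref{T3} to $z_{ij}$ and Gaussian integration by parts to $z^0_{ij}$. The second derivatives cancel. With $\mathfrak c_r$ the cumulants of $z_{11}$, what remains is
\[
\sum_{r=3}^8\frac{\mathfrak c_r\,\theta^{r/2-1}}{2(r-1)!}\,
\mE\sum_{i,j}(\partial_{ij}^r\Phi)(\bZ^\theta)
+O\Big(p^2\max_{i,j}\sup|\partial_{ij}^9\Phi|\Big).
\]
By \eqref{eq:derivs} its modulus is $\lesssim p^{-1/22}+p^{2-45/22}=2p^{-1/22}$. Hence $|\mE\Phi(\bZ)-\mE\Phi(\bZ^0)|\le Cp^{-1/23}$. Together with \eqref{eq:sandwich}, this gives
\[
\mP(\bZ\in\calA)\ge\mP(\bZ^0\in\calA)-\mP\big(H(\bZ^0)\text{ is not good}\big)-Cp^{-1/23}.
\]
The complement of $\calA$ has the same boundary, and applying this bound to it gives the other inequality.
\end{proof}

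\begin{proof}[Completion of the proof of Theorem~\ref{thm:main}]
The assertion about $\beta$ is part of Lemma~\ref{lem:det}. For real $t$, the matrix $\bH(t)$ has the form \eqref{eq:pencil}, with
\[
u_i=\begin{pmatrix}0\\e_i\\0\end{pmatrix},\qquad
v_j=\sqrt p\begin{pmatrix}U_1^Te_j\\0\\U_2^Te_j\end{pmatrix}.
\]
The norm conditions hold because $\|U_k\|=n_k^{-1/2}$. Take $\Pi$ from Section~\ref{sec:step3}, and note that $\calV$ does not depend on $t$. The largest root is continuous in $\bZ$. So on the boundary of $\calA=\{\ell_{\max}(\tF)\le t\}$ we have $\ell_{\max}(\tF)=t$, and $\bH(t)$ is singular.

Let $F_p(\tau)=\mP(\ell_{\max}(\tF)\le t_\tau)$, and let $F_p^0$ be its Gaussian counterpart. Theorem~\ref{thm:comparison} and Lemma~\ref{lem:real} give $\int_{-L}^L|F_p-F_p^0|\to0$ for every $L$. By Proposition~\ref{prop:gauss}, $F_p^0$ converges pointwise to the distribution function $F$ of $\TW$. Hence $F_p\to F$ in $L^1$ on bounded intervals. By monotonicity,
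\[
\frac1\delta\int_{\tau-\delta}^{\tau}F_p\le F_p(\tau)\le\frac1\delta\int_\tau^{\tau+\delta}F_p .
\]
Let $p\to\infty$ and then $\delta\downarrow0$. Since $F$ is continuous, $F_p(\tau)\to F(\tau)$ for every $\tau$.
\end{proof}

\section{Discussion}\label{sec:discussion}

We have derived the null limit of the ridge-regularized largest root from two scalar facts about Gaussian Wishart matrices. The dependence between $\bW_1$ and $\bW_2$ for non-Gaussian errors needs no separate treatment, because the design enters Theorem~\ref{thm:comparison} only through a norm bound on the vectors $v_j$. The two kinds of edge allowed by \ref{C4} differ only in the verification of \eqref{eq:delta}.

The argument is aimed at the limit distribution. It does not recover the local laws and rigidity estimates of \citet{Li25}, which hold with much higher probability and have other uses. It also leaves open the conjecture in that paper that the tail condition $t^4\,\mP(|z_{ij}|\ge t)\to0$ suffices. Our ninth moment is used only for the remainder in the interpolation.

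\end{document}
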